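\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The Order of Degenerate Noise in Fast-Slow SDEs]{The Order at Which Degenerate Noise Reaches the Slow Variable of a Fast-Slow SDE: A Bracket Formula and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

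\begin{document}

\begin{abstract}
We ask how well degenerate noise in the fast equation of a fast-slow SDE can be hidden from the slow variable. For smooth dissipative systems with time-scale parameter $\eps$, the lasting effect of the noise has size $\eps^{k-1/2}$ for an integer $k$, and the classical strong rate $1/2$ is the case $k=1$. If the frozen fast process is hypoelliptic and its invariant law has full support, we identify $k$ with the order of vanishing in $\eps$ of finitely many determinants of Lie brackets. This yields an alternative. Either $k\le m(m+1)/2$, where $m$ is the dimension of the fast variable, or, on compact sets, a near-identity change of the slow variable solves an ODE exactly. Every value of $k$ up to this bound occurs. Under increasing time-scale separation $\eps_t=(1+t)^{-q}$, two independent copies of a rotating slow variable stay a bounded distance apart if and only if $q(2k-1)>1$.
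\end{abstract}

\maketitle

\section{Introduction}

In many multiscale models, randomness enters only through rapidly relaxing variables, and the quantities of interest feel it indirectly. A standard description is the fast-slow SDE
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\frac1{\eps_t}g(X_t,Y_t)\,dt+\frac1{\sqrt{\eps_t}}\sigma(X_t,Y_t)\,dW_t,
\end{cases}
\end{equation}
with slow variable $X_t\in\R^d$, fast variable $Y_t\in\R^m$ and a small parameter $\eps_t$. By the averaging principle, $X$ is close to the solution of an ODE.

The usual size of the error is $\sqrt\eps$. Gaussian fluctuations on this scale go back to Khasminskii \cite{Kha66}. Strong rates and central limit theorems for coupled systems are proved in \cite{Liu10,RX21,CLR23}, and limit theorems for degenerate fast diffusions in \cite{Dini26}. Kassing and Miwa \cite{KM26} prove a maximal $L^p$-estimate of order $1/2$ for \eqref{eq:system} with $\eps_t\downarrow0$. They replace ellipticity by dissipativity, so that $\sigma$ may be degenerate.

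Degeneracy raises a question that has no counterpart for elliptic noise. If $\sigma$ is invertible, the fluctuations of order $\sqrt\eps$ vanish only when $f$ does not depend on $y$. If $\sigma$ is degenerate, they can vanish for a coupled system, for instance when $X$ is driven by the time derivative of a fast coordinate. \emph{How well can the noise be hidden from the slow variable?} Can one tune the coefficients to hide it up to any prescribed order? Can it be present and yet smaller than every power of $\eps$?

For hypoelliptic fast dynamics, and on open sets of slow states, we show that both answers are negative. The possible strong orders are exactly
\[
\frac12,\ \frac32,\ \dots,\ \frac{m(m+1)}2-\frac12,
\]
and noise that is hidden beyond the last of these orders decouples exactly. The bound depends neither on $d$ nor on the nonlinearities.

Several ingredients have a history. The expansion \eqref{eq:normal} below is a Poisson-equation version of the near-identity transformations of averaging theory; see \cite{KY04} for asymptotic expansions and \cite{Rob08,WR13} for stochastic normal forms. Noise with vanishing effective diffusivity is studied for generalized Langevin equations in \cite{LWL20}, and a discrete analogue is used in optimization in \cite{OKP22}. The link between exact decoupling and invariant distributions comes from geometric control theory \cite{IKGM81}. Bounding an order of vanishing by the degree of a determinant is the idea behind Shidlovskii's lemma \cite{Shi89}, and our extremal examples are modelled on Mahler's approximations of binomial functions \cite{Mah31}. To our knowledge, the bracket formula, the bound and its sharpness are new.

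We turn to the precise setting. The Brownian motion $W$ is $m$-dimensional, and the columns $\sigma_1,\dots,\sigma_m$ of $\sigma$ may vanish. The schedule $(\eps_t)_{t\ge0}$ is continuous and non-increasing with values in $(0,1]$. Constant schedules are allowed. We write $\|\cdot\|_p$ for the norm of $L^p(\P)$. Let $\cP$ be the class of smooth functions on $\R^{d+m}$ each of whose derivatives, including the function itself, is bounded by a polynomial in $|y|$, uniformly in $x$.

\begin{assumption}\label{as:dissipative}
The coefficients $f,g,\sigma$ belong to $\cP$. For every $p\ge2$ there are a scalar product on $\R^m$ and $\beta>0$ such that, for all $x,y,y'$,
\[
\langle y-y',g(x,y)-g(x,y')\rangle+\frac{p-1}2\sum_{j=1}^m|\sigma_j(x,y)-\sigma_j(x,y')|^2\le-\beta|y-y'|^2.
\]
\end{assumption}

The inequality is the $p$-dissipativity of \cite{KM26}. It holds for all $p$ if $\sigma=\sigma(x)$ and $-g$ is uniformly strongly monotone in $y$, as in both applications of \cite{KM26}. Since the scalar product may depend on $p$, triangular multiplicative noise is also admissible.

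For fixed $x$, the \emph{frozen SDE} $d\hat Y_t=g(x,\hat Y_t)dt+\sigma(x,\hat Y_t)dW_t$ has a unique invariant law $\mu_x$. We put $\bar\psi(x)=\int\psi(x,y)\mu_x(dy)$ and denote by $\bx_t$ the flow of the \emph{averaged ODE} $\dot\bx=\bar f(\bx)$. Consider the vector fields
\[
V_0=\eps f\cdot\nabla_x+\Big(g-\frac12\sum_{j=1}^m(D_y\sigma_j)\sigma_j\Big)\cdot\nabla_y,\qquad V_j=\sigma_j\cdot\nabla_y\quad(1\le j\le m).
\]
On the fast time-scale, the generator of \eqref{eq:system} is
\[
\cL_\eps=V_0+\frac12\sum_{j=1}^mV_j^2=\cL^1+\eps\cL^0,
\]
where $\cL^1$ is the frozen generator and $\cL^0=f\cdot\nabla_x$. By Lemma~\ref{lem:normal}, there are unique formal power series $u=x+\sum_{i\ge1}\eps^iu_i(x,y)$ and $b=\sum_{i\ge0}\eps^ib_i(x)$ with $u_i,b_i\in\cP$, $\bar u_i=0$ and
\begin{equation}\label{eq:normal}
\cL_\eps u=\eps\,b(u).
\end{equation}
Here $b_0=\bar f$, and $-u_1$ is the usual Poisson corrector. We set
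\[
u^n_\eps=x+\sum_{i=1}^n\eps^iu_i,\qquad b^n_\eps=\sum_{i=0}^{n-1}\eps^ib_i,\qquad \Sigma_i=(D_yu_i)\sigma,\qquad\Gamma_i=\overline{\Sigma_i\Sigma_i^\top}.
\]

\begin{definition}
The \emph{noise order} $k(U)\in\{1,2,\dots,\infty\}$ of a non-empty open set $U\subset\R^d$ is the infimum of all $i$ such that $\Sigma_i$ does not vanish identically on $U\times\R^m$.
\end{definition}

Our first theorem gives the probabilistic meaning of this number. Part (ii) does so without reference to a change of variables. It resamples the noise on one time window and measures what remains of this change after the fast variable has relaxed.

\begin{theorem}\label{th:rate}
Suppose that Assumption~\ref{as:dissipative} holds. Let $k\le k(U)$ be a positive integer, $T>0$ and $(x,y)\in\R^{d+m}$, and suppose that $\bx_t(x)\in U$ for all $t\in[0,2T]$. Let $(X,Y)$ solve \eqref{eq:system} with $(X_{T_0},Y_{T_0})=(x,y)$, and put $\eta=\eps_{T_0}-\eps_{T_0+2T}$. Then the following holds, with constants that depend neither on $T_0\ge0$ nor on the schedule.
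\begin{enumerate}
\item[(i)] Let $\Xi_t=u^k_{\eps_t}(X_t,Y_t)$, and let $\xi$ solve the ODE $\dot\xi_t=b^k_{\eps_t}(\xi_t)$ with $\xi_{T_0}=\Xi_{T_0}$. For every $p\ge2$,
\[
\Big\|\sup_{t\in[T_0,T_0+2T]}|\Xi_t-\xi_t|\Big\|_p\le C_p\big(\eps_{T_0}^{k-1/2}+\eta\big).
\]
\item[(ii)] Let $(X',Y')$ be the solution obtained when the increments of $W$ on $[T_0,T_0+T]$ are replaced by an independent copy and all later increments are kept. With $J_t=D\bx_{2T-t}(\bx_t(x))$,
\begin{multline*}
\bigg|\,\|X_{T_0+2T}-X'_{T_0+2T}\|_2-\Big(2\int_0^T\eps_{T_0+t}^{2k-1}\operatorname{tr}\big(J_t\Gamma_k(\bx_t(x))J_t^\top\big)\,dt\Big)^{1/2}\bigg|\\
\le C\big(\eps_{T_0}^{k-1/4}+\eta\big).
\end{multline*}
\end{enumerate}
\end{theorem}

The definition of $k(U)$ involves an infinite hierarchy of Poisson equations. Our main result replaces it by a finite computation with the coefficients. Define
\[
\cB_1=\{V_1,\dots,V_m\},\qquad\cB_{l+1}=\cB_l\cup\{[V_i,Z]:0\le i\le m,\ Z\in\cB_l\},\qquad\cB=\bigcup_{l\ge1}\cB_l.
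\]
Each $Z\in\cB_l$ is a polynomial in $\eps$ of degree at most $l-1$. Its value $Z^0$ at $\eps=0$ is the corresponding bracket of the frozen SDE and has no $x$-component.

\begin{assumption}\label{as:hormander}
For every $(x,y)$, the vectors $Z^0(x,y)$, $Z\in\cB$, span $\R^m$. For every $x$, the support of $\mu_x$ is $\R^m$.
\end{assumption}

This concerns the frozen process only. It holds, for example, if $g$ is affine in $y$, $\sigma=\sigma(x)$ and Kalman's rank condition is satisfied.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:dissipative} and~\ref{as:hormander} hold, and let $U\subset\R^d$ be non-empty and open.
\begin{enumerate}
\item[(i)] $k(U)$ is the infimum of all $i$ such that the coefficient of $\eps^i$ in one of the polynomials
\begin{equation}\label{eq:wedge}
Z_1\wedge Z_2\wedge\dots\wedge Z_{m+1},\qquad Z_l\in\cB_l,
\end{equation}
does not vanish identically on $U\times\R^m$.
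\item[(ii)] Either $k(U)\le m(m+1)/2$ or $k(U)=\infty$.
\item[(iii)] Suppose that $k(U)=\infty$. Let $U'\Subset U$ be open and let $B_R\subset\R^m$ be a centered open ball. For every sufficiently small constant $\eps$, there is a smooth map $\pi_\eps(x,y)=x+O(\eps)$ on $U'\times B_R$ such that $\pi_\eps(X_t,Y_t)$ solves an autonomous ODE until $(X,Y)$ leaves this set.
\end{enumerate}
\end{theorem}

The bound in (ii) is optimal in every fast dimension.

\begin{theorem}\label{th:sharp}
Let $m\ge1$ and $1\le k\le m(m+1)/2$. There are a system satisfying Assumptions~\ref{as:dissipative} and~\ref{as:hormander}, with $d=2$ and a single scalar noise, and an open set $U$ such that $k(U)=k$ and $\Gamma_k\ne0$ everywhere on $U$.
\end{theorem}

\section{Attainable Rates and Long-Time Behavior of the Slow Variable}

Together, the three theorems list the rates that can be observed from typical initial states.

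\begin{corollary}\label{cor:gap}
Suppose that Assumptions~\ref{as:dissipative} and~\ref{as:hormander} hold and that the schedule is a constant $\eps$. For $x$ in an open dense subset of $\R^d$, all $y$ and all sufficiently small $T>0$, the solutions in Theorem~\ref{th:rate} satisfy one of the following as $\eps\to0$:
\begin{enumerate}
\item[(a)] $\|X_{T_0+2T}-X'_{T_0+2T}\|_2\sim c\,\eps^{k-1/2}$ with $c>0$ and an integer $1\le k\le m(m+1)/2$;
\item[(b)] $\|X_{T_0+2T}-X'_{T_0+2T}\|_2=O(\eps^n)$ for every $n$.
\end{enumerate}
Each exponent in (a) occurs for some system on a non-empty open set of points $x$.
\end{corollary}

\begin{proof}
Let $U$ be a ball. If $k(U)=\infty$, Theorem~\ref{th:rate}(ii) gives (b) for all $x\in U$. Otherwise $k=k(U)\le m(m+1)/2$. Since $\mu_x$ has full support, the continuous function $\Gamma_k$ is non-zero on a non-empty open subset of $U$. As $J_t$ is invertible, Theorem~\ref{th:rate}(ii) gives (a) on this subset. The union of these open sets over all balls is dense. The last claim follows from Theorem~\ref{th:sharp}.
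\end{proof}

For $\eps_t=(1+t)^{-q}$ one has $\eta=O(T_0^{-q-1})$. Hence (a) persists as $T_0\to\infty$, with $\eps_{T_0}$ in place of $\eps$, whenever $q(k-3/2)<1$. The noise order also determines how fast the time-scales must separate for the total effect of the noise to remain finite.

\begin{corollary}\label{cor:phase}
Suppose that Assumptions~\ref{as:dissipative} and~\ref{as:hormander} hold with $d=1$, that the coefficients are $2\pi$-periodic in $x$, and that $\bar f>0$. Let $k=k(\R)$ and $\eps_t=(1+t)^{-q}$ with $q>0$. Let $(X,Y)$ and $(X',Y')$ be solutions with the same deterministic initial condition, driven by independent Brownian motions. Then $\sup_{t\ge0}|X_t-X'_t|$ is almost surely finite if $q(2k-1)>1$, and almost surely infinite otherwise.
\end{corollary}

\begin{proof}
We first construct a phase. Define formal series $\omega=2\pi/\int_0^{2\pi}b^{-1}dx$ and $\vartheta(x)=\int_0^x\omega\,b^{-1}dx'$. The coefficients of $\vartheta(x)-x$ are periodic, and the leading term $\vartheta_0$ satisfies $\vartheta_0'>0$. By \eqref{eq:normal}, $\theta=\vartheta(u)$ satisfies
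\[
\cL_\eps\theta\equiv\eps\omega\pmod{\eps^{2k}},\qquad V_j\theta\equiv\eps^k\vartheta_0'V_ju_k\pmod{\eps^{k+1}}\quad(j\ge1).
\]
If $k=\infty$, this means $\cL_\eps\theta=\eps\omega$ and $V_j\theta=0$. If $k<\infty$, the error in the first relation can be removed order by order. Suppose that its leading term is $\eps^n\psi$ with $n\ge2k$. Choose a constant $c$ and a periodic function $\zeta(x)$ with $\bar\psi+\bar f\zeta'=c$. With $\cR$ as in Lemma~\ref{lem:poisson}, add $\eps^{n-1}\zeta+\eps^n\cR(\psi+f\zeta')$ to $\theta$, and add $\eps^{n-1}c$ to $\omega$. This cancels the term and preserves the second relation.

Truncate $\theta$ at an order $n>1/q$, with $n\ge k$ if $k<\infty$. Let $\Theta_t$ be its value at $(X_t,Y_t,\eps_t)$. It\^o's formula gives
\[
\Theta_t=\text{(deterministic function of $t$)}+M_t+A_t.
\]
Here $A$ has integrable total variation, by \eqref{eq:moments} and because $\int\eps_t^n\,dt+\int|d\eps_t|<\infty$. The martingale $M$ vanishes if $k=\infty$. Otherwise
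\[
d\langle M\rangle_t=\eps_t^{2k-1}\,|\vartheta_0'\Sigma_k+\eps_tr_t|^2(X_t,Y_t)\,dt,
\]
with $|r_t|$ bounded by a fixed polynomial in $|y|$.

Let $T$ be the period of the averaged flow on the circle, and let $t_l=lT$. We use \eqref{eq:moments}, Lemma~\ref{lem:average}, the BDG inequality and the Borel--Cantelli lemma with a sufficiently high moment. They show that, almost surely as $l\to\infty$,
\begin{gather*}
\Theta_{t_l}-\vartheta_0(X_{t_l})\to0,\qquad\sup_{t\in[t_l,t_{l+1}]}|M_t-M_{t_l}|\to0,\\
\int_{t_l}^{t_{l+1}}\psi(X_t,Y_t)\,dt\to\int_0^T\bar\psi(\bx_t(0))\,dt\quad\text{for each periodic }\psi\in\cP.
\end{gather*}
Taking $\psi=1+f^2$ shows that $X$ has bounded oscillation on these windows. The same statements hold for the primed solution. Hence $X-X'$ is bounded if and only if $M-M'$ is bounded, which settles the case $k=\infty$.

For $k<\infty$, the increment of $\langle M-M'\rangle=\langle M\rangle+\langle M'\rangle$ over $[t_l,t_{l+1}]$ is asymptotic to
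\[
2\eps_{t_l}^{2k-1}\int_0^T\big((\vartheta_0')^2\Gamma_k\big)(\bx_t(0))\,dt,
\]
and the integral is positive. These increments are summable exactly when $q(2k-1)>1$. A continuous local martingale is bounded if and only if its total quadratic variation is finite, up to a null set.
\end{proof}

\section{Applications}

We compute the noise order in three cases.

\subsection*{Invertible noise}
If $\sigma$ is invertible and $\Sigma_1=0$ on $U\times\R^m$, then $u_1$ does not depend on $y$ there. Hence $f=\bar f$ and $u=x$. Only the orders $1$ and $\infty$ occur.

\subsection*{High-pass filtered noise}
Let $v:\R\to\R$ be smooth and bounded together with its derivatives, and consider
\[
f=v(x)+y_2-y_1,\qquad g=(y_2-y_1,\,-y_2),\qquad\sigma_1=(0,1),\qquad\sigma_2=0.
\]
This system satisfies our assumptions and those of \cite{KM26}. One finds $u_1=-y_1$ and $u_2=v'(x)(y_1+y_2)$, so $\Gamma_1=0$ and $\Gamma_2=(v')^2$. In agreement with Theorem~\ref{th:main},
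\[
\det\big(V_1,[V_0,V_1],[V_0,[V_0,V_1]]\big)=\pm\eps^2v'(x).
\]
For $v(x)=2+\sin x$, the threshold in Corollary~\ref{cor:phase} is therefore $q>1/3$, whereas it is $q>1$ for every system with $k=1$.

If $v$ is constant, then $k=\infty$, and $X-\eps Y^{(1)}$ is deterministic for constant $\eps$. For a decreasing schedule, this quantity picks up the random term $-\int Y^{(1)}_t\,d\eps_t$. This is the origin of $\eta$ in Theorem~\ref{th:rate}.

\subsection*{An order larger than the fast dimension}
Let $x=(\tau,z)$ with $\tau$ near $1$, and consider
\[
f=\Big(1,\frac{y_1-y_2}{\tau}\Big),\qquad g=(\tau y_2-y_1,\,-y_2),\qquad\sigma_1=(1-\tau,\,1),\qquad\sigma_2=0.
\]
The three brackets above have no $\tau$-component, and their determinant in the coordinates $(z,y_1,y_2)$ is $\pm\eps^3/\tau$. Brackets involving $V_1$ twice vanish. Thus $k=3$: with two fast variables, the noise reaches $z$ only at order $\eps^{5/2}$. By Theorem~\ref{th:main}, no system with $m=2$ satisfying our assumptions hides it further without decoupling it.

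\section{Proof of the main results}

We begin with the bracket formula.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We compute with formal power series in $\eps$ whose coefficients are smooth on $U\times\R^m$. Let $\kappa$ be the infimum in (i), but taken over the wedge products of \emph{arbitrary} $m+1$ elements of $\cB$. Steps 1 and 2 show that $\kappa=k(U)$. Step 3 reduces to the family \eqref{eq:wedge}.

\underline{Step 1: $\kappa\ge k(U)$.}
Let $k\le k(U)$ be a positive integer, so that $V_ju\equiv0\pmod{\eps^k}$ for $j\ge1$. For any vector field $Z$, equation \eqref{eq:normal} gives
\begin{equation}\label{eq:drift}
[V_0,Z]u=V_0(Zu)-\eps\,Db(u)\,Zu+\frac12\sum_{j=1}^mZV_j(V_ju).
\end{equation}
Also $[V_j,Z]u=V_j(Zu)-Z(V_ju)$. By induction, $Zu\equiv0\pmod{\eps^k}$ for all $Z\in\cB$. Let $a(Z)$ denote the $\R^d$-valued coefficient of $\eps^k$ in $Zu$.

The formal Jacobian of $(u,y)$ equals the identity at $\eps=0$. It is therefore invertible, and applying it does not change the order in $\eps$ of a wedge product. It maps $Z$ to
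\[
(Zu,Zy)=\big(\eps^ka(Z)+\cdots,\ Z^0+\cdots\big).
\]
Every minor of size $m+1$ formed from such columns contains a $u$-row. Hence it is divisible by $\eps^k$, which proves $\kappa\ge k$. For later use, the coefficient of $\eps^k$ in the minor formed from the $\ell$-th $u$-row and all $y$-rows is
\begin{equation}\label{eq:minor}
\det\begin{pmatrix}a^\ell(Z_1)&\cdots&a^\ell(Z_{m+1})\\ Z_1^0&\cdots&Z_{m+1}^0\end{pmatrix}.
\end{equation}

\underline{Step 2: $\kappa\le k(U)$.}
Let $k=k(U)<\infty$ and suppose that $\kappa>k$. Then all determinants \eqref{eq:minor} vanish. Fix $x\in U$ and $\ell$ such that $V_ju_k^\ell(x,\cdot)\not\equiv0$ for some $j\ge1$. From now on, we work on the fiber $\{x\}\times\R^m$.

Near any point of the fiber, choose $Z_1,\dots,Z_m\in\cB$ such that $Z_1^0,\dots,Z_m^0$ is a frame. Define a one-form $\alpha$ by $\alpha(Z_l^0)=a^\ell(Z_l)$. The vanishing of \eqref{eq:minor} gives
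\[
\alpha(Z^0)=a^\ell(Z)\qquad\text{for all }Z\in\cB.
\]
In particular, $\alpha$ does not depend on the frame, so it is a smooth one-form on all of $\R^m$. By linearity, the identity extends to the real span of $\cB$, which is a Lie algebra by Jacobi's identity. Taking the coefficient of $\eps^k$ in $[Z,\tilde Z]u=Z(\tilde Zu)-\tilde Z(Zu)$, we obtain
\[
\alpha([Z^0,\tilde Z^0])=Z^0\alpha(\tilde Z^0)-\tilde Z^0\alpha(Z^0).
\]
Thus $d\alpha=0$, and $\alpha=d\phi$ for a smooth function $\phi$ on $\R^m$. The coefficient of $\eps^k$ in \eqref{eq:drift} now reads
\[
[V_0^0,Z^0]\phi=V_0^0Z^0\phi+\frac12\sum_{j=1}^mZ^0V_j^2\phi,
\]
that is, $Z^0\cL^1\phi=0$. Since the fields $Z^0$ span $\R^m$, the function $\cL^1\phi$ is a constant $c$.

We have no growth bound for $\phi$, but we know that $V_j\phi=V_ju_k^\ell$. Let $\hat Y$ be the stationary frozen process. By It\^o's formula,
\[
\phi(\hat Y_t)-\phi(\hat Y_0)=ct+M_t,\qquad M_t=\sum_{j=1}^m\int_0^tV_ju_k^\ell(x,\hat Y_s)\,dW^j_s.
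\]
The left-hand side is tight in $t$, by stationarity. By the ergodic theorem, $\langle M\rangle_t/t$ converges to $\sum_j\int|V_ju_k^\ell|^2d\mu_x$. This limit is finite because $V_ju_k\in\cP$, and positive because $\mu_x$ has full support. By the martingale central limit theorem, $M_t/\sqrt t$ has a non-degenerate Gaussian limit. So $ct+M_t$ is not tight, whatever the value of $c$. This contradiction proves $\kappa=k(U)$.

\underline{Step 3: Short brackets suffice.}
Suppose that all products \eqref{eq:wedge} are divisible by $\eps^n$ on $U\times\R^m$. We show that $\kappa\ge n$.

Let $r_l$ be the pointwise rank of $\{Z^0:Z\in\cB_l\}$, and let $r_0=0$. By lower semicontinuity, $r_1,\dots,r_m$ are locally constant on a dense open subset of $U\times\R^m$. Take a ball in this subset. If $r_l=r_{l+1}$ there for some $l<m$, then the corresponding subbundle contains $V_1,\dots,V_m$ and is invariant under brackets with $V_0^0,V_1,\dots,V_m$. It then contains every $Z^0$, so $r_l=m$ by Assumption~\ref{as:hormander}. Consequently, $r_l\ge l$ for all $l\le m$. We can therefore choose $Z_l\in\cB_l$, $1\le l\le m$, such that $Z_1^0,\dots,Z_m^0$ are independent on a smaller concentric ball $B$.

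Work over the ring $C^\infty(B)[\eps]/(\eps^n)$. The fields $Z_1,\dots,Z_m,\partial_{x_1},\dots,\partial_{x_d}$ form a basis, since they do so at $\eps=0$. Let $\mathcal M$ be the submodule generated by $Z_1,\dots,Z_m$. For $Z\in\cB_{m+1}$ we have $Z_1\wedge\dots\wedge Z_m\wedge Z=0$, which means $Z\in\mathcal M$. In particular, $\mathcal M$ contains $V_1,\dots,V_m$ and all $[V_i,Z_l]$. By the Leibniz rule, it contains all of $\cB$. Hence every wedge product of $m+1$ brackets is divisible by $\eps^n$ on $B$. By density and continuity, this holds on $U\times\R^m$, and (i) follows.

The polynomials \eqref{eq:wedge} have degree at most $0+1+\dots+m=m(m+1)/2$. So (i) implies (ii).

\underline{Step 4: Exact decoupling.}
Let $k(U)=\infty$. Then every wedge product of $m+1$ brackets is the zero polynomial. For each $\eps$, the brackets thus span a space of dimension at most $m$ at every point of $U\times\R^m$.

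Choose an open set $U''$ with $U'\Subset U''\Subset U$. By Assumption~\ref{as:hormander} and compactness, for small $\eps$ this space is spanned on $U''\times B_R$ by smooth fields $\partial_{y_l}+A_l\cdot\nabla_x$, $1\le l\le m$, with $A_l=O(\eps)$. The distribution is involutive. By Frobenius' theorem, for small $\eps$ the leaves meeting $U'\times B_R$ are graphs over $B_R$ with oscillation $O(\eps)$. On the union of these leaves, let $(\pi_\eps(x,y),0)$ be the point where the leaf through $(x,y)$ meets $\{y=0\}$. For $Z\in\cB$,
\[
Z\pi_\eps=0,\qquad Z(V_0\pi_\eps)=V_0(Z\pi_\eps)-[V_0,Z]\pi_\eps=0.
\]
Hence $V_0\pi_\eps$ is constant on leaves, and equals $\eps F_\eps(\pi_\eps)$ for a smooth vector field $F_\eps$. It\^o's formula gives $d\pi_\eps(X_t,Y_t)=F_\eps(\pi_\eps(X_t,Y_t))\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We first construct a vector recursion whose last coordinate starts with exactly $k-1$ zeros. We then realize it as the recursion \eqref{eq:normal} of a fast-slow system.

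\underline{Step 1: Weights.}
Let $N=m(m+1)/2$, $a_l=l/(m+1)$ and
\[
\Lambda=\{a_l+r:\ 1\le l\le m,\ 0\le r\le m-l\}.
\]
This set has $N$ elements. Write $(\alpha)_i=\alpha(\alpha+1)\cdots(\alpha+i-1)$, a monic polynomial of degree $i$. There are non-zero real numbers $\lambda_\alpha$, $\alpha\in\Lambda$, such that
\begin{equation}\label{eq:weights}
\sum_{\alpha\in\Lambda}\lambda_\alpha(\alpha)_i=0\quad(0\le i<k-1),\qquad\sum_{\alpha\in\Lambda}\lambda_\alpha(\alpha)_{k-1}\ne0.
\end{equation}
For $k=N$, take the divided-difference weights $\lambda_\alpha=\prod_{\alpha'\ne\alpha}(\alpha-\alpha')^{-1}$. For $k<N$, perturb them slightly, using that the matrix $((\alpha)_i)_{0\le i<N,\,\alpha\in\Lambda}$ is invertible.

\underline{Step 2: A recursion.}
Let $S$ be the shift with $Se_j=e_{j+1}$ and $Se_m=0$, and let $E_l=\operatorname{span}(e_l,\dots,e_m)$, with $E_{m+1}=\{0\}$. We construct a lower triangular matrix $A$ with diagonal $(a_1,\dots,a_m)$ and vectors $w_{a_l+r}\in E_{l+r}$ such that
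\begin{equation}\label{eq:chain}
e_m\cdot w_\alpha=\lambda_\alpha\quad(\alpha\in\Lambda),\qquad(\alpha-A)w_\alpha=(\alpha-1)Sw_{\alpha-1}\quad(\alpha\in\R),
\end{equation}
where $w_\alpha=0$ for $\alpha\notin\Lambda$.

We proceed by downward induction on $l$. Suppose that $A$ is already defined on $E_{l+1}$. For $v\in E_l$, put $w_{a_l}=v$ and
\[
w_{a_l+r}=(a_l+r-1)(a_l+r-A)^{-1}Sw_{a_l+r-1},\qquad1\le r\le m-l.
\]
The inverse is taken on $E_{l+1}$, where the eigenvalues of $A$ lie in $(0,1)$. Each step applies $S$ and then an invertible lower triangular matrix. Hence $e_m\cdot w_{a_l+r}$ is a non-zero multiple of $v_{m-r}$ plus a linear combination of $v_l,\dots,v_{m-r-1}$. The equations $e_m\cdot w_{a_l+r}=\lambda_{a_l+r}$ for $r=m-l,\dots,0$ therefore determine $v$, and $v_l\ne0$. Define $Ae_l$ by requiring $Av=a_lv$. Then $Ae_l\in a_le_l+E_{l+1}$. Since $Sw_{a_l+m-l}=0$, the relations \eqref{eq:chain} hold for all $\alpha\in a_l+\mathbb Z$. This completes the induction.

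Now let $\nu_i=\sum_\alpha(\alpha)_iw_\alpha$. By \eqref{eq:chain},
\begin{equation}\label{eq:recursion}
(A+i)\nu_i=\sum_\alpha(\alpha)_i\big((\alpha+i)w_\alpha-(\alpha-1)Sw_{\alpha-1}\big)=(I-S)\nu_{i+1}.
\end{equation}
By \eqref{eq:weights}, $e_m\cdot\nu_i$ vanishes for $i<k-1$ and does not vanish for $i=k-1$.

\underline{Step 3: The system.}
For $\tau>0$, define
\[
G(\tau)^\top=-\tau^{-A}(I-S)\tau^A,\qquad s(\tau)=\tau^{A^\top}e_m,\qquad h_i(\tau)=(-1)^i\tau^{-A-i}\nu_i.
\]
Equation \eqref{eq:recursion} gives $h_i'+G^\top h_{i+1}=0$. With $x=(\tau,z)$, set
\[
f=\big(1,-h_0(\tau)\cdot G(\tau)y\big),\qquad g=G(\tau)y,\qquad\sigma_1=s(\tau),\qquad\sigma_2=\dots=\sigma_m=0.
\]
The symmetric part of $G(1)=-I+S^\top$ is negative definite, so the same holds uniformly on an interval around $\tau=1$. In the coefficients, we replace $\tau$ by a function in $C_b^\infty(\R)$ that takes values in this interval and equals the identity on a smaller open interval $I_0\ni1$. Then Assumption~\ref{as:dissipative} holds. Moreover, $(G+I)^js=\tau^{A^\top}e_{m-j}$ for $0\le j<m$. This is Kalman's rank condition, so $\mu_x$ is a non-degenerate centered Gaussian law and Assumption~\ref{as:hormander} holds.

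On $U=I_0\times\R$, equation \eqref{eq:normal} is solved by $b=(1,0)$ and $u_i=(0,h_{i-1}(\tau)\cdot y)$. By the local uniqueness in Lemma~\ref{lem:normal}, these are the coefficients that define $k(U)$. Finally,
\[
V_1u_i=(0,\,s\cdot h_{i-1})=\big(0,\,(-\tau)^{1-i}\,e_m\cdot\nu_{i-1}\big).
\]
This vanishes for $i<k$ and vanishes nowhere for $i=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
After shifting time, we may assume $T_0=0$. Write $\bx_t=\bx_t(x)$ and $\delta=\eps_0^{k-1/2}+\eta$, and note that $\delta\le2\eps_0^{1/2}$. The symbol $\cO(a)$ stands for a random variable whose $L^p$-norm is at most $C_pa$ for every $p$, uniformly in time and in the schedule.

\underline{Proof of (i).}
By Lemma~\ref{lem:normal} and It\^o's formula,
\begin{equation}\label{eq:Xi}
d\Xi_t=b^k_{\eps_t}(\Xi_t)\,dt+\sum_{i=1}^k\eps_t^{i-1/2}\Sigma_i\,dW_t+\eps_t^kr_{\eps_t}\,dt+\partial_\eps u^k_{\eps_t}\,d\eps_t,
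\end{equation}
where the functions are evaluated at $(X_t,Y_t)$. By \eqref{eq:moments}, the last two terms have total variation $\cO(\eps_0^k+\eta)$. Lemma~\ref{lem:average} gives $X_t-\bx_t=\cO(\eps_0^{1/2})$. The orbit $\{\bx_t:t\le2T\}$ is a compact subset of $U$, so $\P(X_t\notin U)\le C_n\eps_0^n$ for every $n$. For $i<k$, the function $\Sigma_i$ vanishes on $U\times\R^m$, and H\"older's inequality yields $\Sigma_i(X_t,Y_t)=\cO(\eps_0^k)$. The vector fields $b_\eps^k$ are uniformly Lipschitz. Thus (i) follows from the BDG inequality and Gr\"onwall's lemma.

\underline{Linearization.}
We have $\xi_t-\bx_t=\cO(\eps_0)$ and $\Xi_t-\xi_t=\cO(\delta)$. Therefore
\[
b^k_{\eps_t}(\Xi_t)-b^k_{\eps_t}(\xi_t)=D\bar f(\bx_t)(\Xi_t-\xi_t)+\cO(\eps_0^{1/2}\delta).
\]
Variation of constants in \eqref{eq:Xi} gives
\begin{equation}\label{eq:linear}
\Xi_{2T}-\xi_{2T}=\int_0^{2T}\eps_t^{k-1/2}J_t\Sigma_k(X_t,Y_t)\,dW_t+\cO(\eps_0^k+\eta).
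\end{equation}
The same holds for the primed solution, with the same $\xi$ and the resampled Brownian motion.

\underline{Relaxation of the fast variable.}
On $[T,2T]$, both solutions have the same driving noise. We apply Lemma~\ref{lem:master} to $Y-Y'$, treating the differences of $g$ and $\sigma$ between $(X,Y')$ and $(X',Y')$ as the forcing. For $T\le s\le t\le2T$, this gives
\begin{equation}\label{eq:relax}
\|Y_t-Y'_t\|_p\le Ce^{-c(t-s)/\eps_0}+C\sup_{r\in[s,t]}\|X_r-X'_r\|_{2p}.
\end{equation}
Since $X-X'=\cO(\eps_0^{1/2})$, we get $\int_T^{2T}\|Y_t-Y'_t\|_p^2\,dt\le C\eps_0$. Hence the parts over $[T,2T]$ of the two stochastic integrals in \eqref{eq:linear} differ by $\cO(\eps_0^k)$.

Next, suppose that $X_t-X'_t=\cO(a)$ on $[s,2T]$, where $s\in[T,2T)$ and $a\ge\delta$. For fixed $s'\in(s,2T)$, estimate \eqref{eq:relax} gives $Y_t-Y'_t=\cO(a)$ on $[s',2T]$. By the definition of $\Xi$, on this interval
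\[
X_t-X'_t=\Xi_t-\Xi'_t+\cO(\eps_0a)=\cO(\delta+\eps_0a).
\]
Starting from $a=2\eps_0^{1/2}$, we reach $a=\delta$ after at most $k$ such steps. One more step gives
\[
X_{2T}-X'_{2T}=\Xi_{2T}-\Xi'_{2T}+\cO(\eps_0\delta).
\]

\underline{The variance.}
Up to an error $\cO(\eps_0^k+\eta)$, the difference $X_{2T}-X'_{2T}$ is thus the difference of the two stochastic integrals over $[0,T]$. These are independent, centered and identically distributed. The second moment of their difference is
\[
2\int_0^T\eps_t^{2k-1}\operatorname{tr}\big(J_t\,\E[\Sigma_k\Sigma_k^\top(X_t,Y_t)]\,J_t^\top\big)\,dt.
\]
The weight $\eps_t^{2k-1}J_t^\top J_t$ has supremum and total variation at most $C\eps_0^{2k-1}$. By Lemma~\ref{lem:average} and integration by parts, we may replace the expectation by $\Gamma_k(\bx_t)$ at the cost of an error of at most $C\eps_0^{2k-1/2}$. Now (ii) follows from $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$.
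\end{proof}

\begin{remark}
If $U=\R^d$, the proof of (i) uses only the uniform moment bound for $Y$. The estimate then also holds on all late windows of a single solution started at time $0$, which is the setting of \cite[Theorem~1.5]{KM26}. For $k\ge2$, it implies $\|X_t-\bx_{t-T_0}(X_{T_0})\|_p\le C\eps_{T_0}$ on these windows, even without a corrector.
\end{remark}

\begin{remark}
Our hypotheses require more smoothness and more moments than those of \cite{KM26}. On the other hand, they allow derivatives that grow in $y$, and the examples in Theorem~\ref{th:sharp} use this freedom. We do not know whether the bound $m(m+1)/2$ is attained with $d=1$, or how far Assumption~\ref{as:hormander} can be weakened.
\end{remark}

\section{Auxiliary Results}

This section contains the moment bounds and the facts about the Poisson equation that were used above. Assumption~\ref{as:dissipative} is in force throughout. The arguments extend those of \cite[Section~5]{KM26} to derivatives of all orders.

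\subsection{Moment bounds}
Let $\chi(t)=\int_0^t\eps_s^{-1}ds$.

\begin{lemma}\label{lem:master}
Let $K$ be a continuous $\R^m$-valued process with
\[
dK=\eps_t^{-1}(A+Q_0)\,dt+\eps_t^{-1/2}\sum_{j=1}^m(B_j+Q_j)\,dW^j.
\]
Suppose that $\langle K,A\rangle+\frac{p-1}2\sum_j|B_j|^2\le-\beta|K|^2$ for every $p$, with the scalar products and constants of Assumption~\ref{as:dissipative}. For every $p\ge2$ there are $c,C>0$ such that, for $s\le t$,
\[
\|K_t\|_p^p\le Ce^{-c(\chi(t)-\chi(s))}\|K_s\|_p^p+C\int_s^te^{-c(\chi(t)-\chi(r))}\sum_{j=0}^m\|Q_j(r)\|_p^p\,d\chi(r).
\]
\end{lemma}

\begin{proof}
Use the scalar product that belongs to $p+1$, and note that
\[
(p-1)|B_j+Q_j|^2\le p|B_j|^2+C|Q_j|^2.
\]
By It\^o's formula and Young's inequality, the drift of $|K|^p$ is at most $\eps_t^{-1}(-c|K|^p+C\sum_j|Q_j|^p)$. Multiply by $e^{c\chi}$, localize and apply Fatou's lemma.
\end{proof}

Take $K=Y$, $Q_0=g(X,0)$ and $Q_j=\sigma_j(X,0)$. The same argument, applied up to the explosion time, shows that \eqref{eq:system} is globally well posed. For the initial value $(x,y)$, we obtain
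\begin{equation}\label{eq:moments}
\sup_t\|Y_t\|_p\le C_p(1+|y|),
\end{equation}
uniformly in the schedule. This also applies to the frozen process $\hat Y^{x,y}$, which moreover satisfies $\|\hat Y_t^{x,y}-\hat Y_t^{x,y'}\|_p\le Ce^{-ct}|y-y'|$. As in \cite[Lemma~5.5]{KM26}, the invariant law $\mu_x$ exists, is unique and has all moments. Also, $P_t\psi(x,y):=\E[\psi(x,\hat Y_t^{x,y})]$ converges to $\bar\psi(x)$ for every $\psi\in\cP$.

\subsection{The Poisson equation}

\begin{lemma}\label{lem:poisson}
If $\psi\in\cP$, then $\bar\psi$ and $\cR\psi:=\int_0^\infty(P_t\psi-\bar\psi)\,dt$ belong to $\cP$, and
\[
\cL^1\cR\psi=\bar\psi-\psi,\qquad\overline{\cR\psi}=0.
\]
\end{lemma}

\begin{proof}
For a multi-index $\gamma\ne0$ in the variables $(x,y)$, the formal derivative $K=\partial^\gamma\hat Y^{x,y}$ solves an equation as in Lemma~\ref{lem:master}, with $\eps\equiv1$, $A=(D_yg)K$ and $B_j=(D_y\sigma_j)K$. Each $Q_j$ is a finite sum of products of a derivative of a coefficient with derivatives of $\hat Y$ of lower order. If $\gamma$ contains a $y$-derivative, then every such product has a factor $\partial^{\gamma'}\hat Y$ in which $\gamma'$ contains a $y$-derivative.

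Induction on $|\gamma|$ and H\"older's inequality give $\|K_t\|_p\le C(1+|y|)^C$. If $\gamma$ contains a $y$-derivative, the bound holds with an additional factor $e^{-ct}$. Lemma~\ref{lem:master}, applied in the same way to differences and to first-order Taylor remainders, shows that these processes are the derivatives of $\hat Y_t^{x,y}$ in every $L^p$. Consequently $P_t\psi\in\cP$, and
\[
|\partial^\gamma P_t\psi(x,y)|\le Ce^{-ct}(1+|y|)^C
\]
whenever $\gamma$ contains a $y$-derivative.

Every term of $\cL^1$ contains a $y$-derivative. So \emph{all} derivatives of $\partial_tP_t\psi=\cL^1P_t\psi$ satisfy a bound of this form. Hence $P_t\psi$ converges to $\bar\psi$ exponentially fast together with all its derivatives, with prefactors that are polynomial in $|y|$. The claims follow by integrating in $t$.
\end{proof}

\begin{lemma}\label{lem:normal}
Equation \eqref{eq:normal} has a unique formal solution with $u_i,b_i\in\cP$ and $\bar u_i=0$. Uniqueness also holds on $U\times\R^m$ for every open set $U$. For $n\ge1$ and $\eps\in(0,1]$,
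\[
\eps^{-1}\cL_\eps u^n_\eps=b^n_\eps(u^n_\eps)+\eps^nr_\eps,\qquad|r_\eps(x,y)|\le C(1+|y|)^C.
\]
\end{lemma}

\begin{proof}
The coefficient of $\eps^i$ in \eqref{eq:normal} reads $\cL^1u_i=b_{i-1}-\psi_i$. Here $\psi_1=f$, and $\psi_i\in\cP$ is a polynomial expression in $f$ and in derivatives of $u_1,\dots,u_{i-1}$ and $b_0,\dots,b_{i-2}$. It is solved by $b_{i-1}=\bar\psi_i$ and $u_i=\cR\psi_i$.

For each fixed $x$, integration against $\mu_x$ determines $b_{i-1}(x)$. A smooth centered solution of $\cL^1\phi=0$ with polynomially growing derivatives satisfies $\phi=P_t\phi\to0$. This proves uniqueness.

Finally, $\eps^{-1}\cL_\eps u_\eps^n-b^n_\eps(u_\eps^n)$ is smooth in $\eps\in[0,1]$. Its Taylor coefficients of order less than $n$ vanish, and its $n$-th derivative in $\eps$ is bounded by a polynomial in $|y|$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $(X,Y)$ solve \eqref{eq:system} with a deterministic initial value. Let $\psi\in\cP$, $T>0$ and $p\ge2$. There is a constant $C$, independent of the schedule, such that for $0\le s\le t\le s+T$,
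\[
\|X_t-\bx_{t-s}(X_s)\|_p+\Big\|\int_s^t\big(\psi(X_r,Y_r)-\bar\psi(\bx_{r-s}(X_s))\big)\,dr\Big\|_p\le C\eps_s^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi=\cR\psi$. Along the solution, It\^o's formula gives
\[
(\psi-\bar\psi)\,dt=-d(\eps_t\phi)+\phi\,d\eps_t+\eps_t\cL^0\phi\,dt+\eps_t^{1/2}(D_y\phi)\sigma\,dW_t.
\]
By \eqref{eq:moments} and the BDG inequality, the integral of the right-hand side over $[s,t]$ has $L^p$-norm at most $C\eps_s^{1/2}$. Taking $\psi=f$ and applying Gr\"onwall's lemma bounds the first term of the claim. The second term is then bounded because $\bar\psi$ is Lipschitz.
\end{proof}

\end{document}
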